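# A Sixth-Power Precision Limit for Lindbladian Learning with Per-Qubit SPAM Noise and Single-Qubit Control

Claude

*Autonomous unpublished manuscript*

## Abstract

With perfect state preparation and measurement (SPAM), a sparse Lindbladian can be learned to accuracy $\epsilon$ in evolution time scaling as $\epsilon^{-2}$. We show that this scaling is lost for nonlocal terms when every qubit has depolarizing SPAM noise of known constant rate and single-qubit unitaries are the only noiseless operations on the system. For a Hamiltonian term of weight $\Theta(\log(1/\epsilon))$ under a sparse Pauli dissipator, detecting the term takes time $\Omega(\epsilon^{-4})$ and finding its sign takes time $\Omega(\epsilon^{-6})$. These bounds allow quantum memory, noisy entangling gates and noisy mid-circuit measurements.

Both exponents are optimal. An ansatz-free single-qubit protocol attains them for every Hamiltonian term that is not masked by an off-diagonal dissipator entry, even under unknown SPAM noise that leaves one- and two-qubit observables visible. For masked terms, we construct two 8-sparse Lindbladians that require exponentially many experiments to distinguish when only single-qubit unitaries act between preparation and readout.

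# 1. Introduction

Noise models for quantum hardware have to be inferred with the hardware's own faulty preparations and measurements. These faults typically occur at a fixed rate per qubit, so a large register is almost never prepared or read without error.

Sinha [1] gave a SPAM-robust algorithm for $M$-sparse Lindbladians of unknown, possibly nonlocal, structure. It assumes that the *total* SPAM error is below a constant in diamond norm. Its evolution time $\widetilde{\mathcal O}(M^{13}n/\epsilon^8)$ is dominated by Hamiltonian terms that are not products of two dissipator terms, which it observes through their squares. That work asks whether these terms can be learned faster, and what changes if only single-qubit gates are trusted.

Without SPAM noise, the $\epsilon^{-4}$ scaling of [1, 2] has since been improved to the standard quantum limit $\epsilon^{-2}$ [3, 4], matching the lower bounds of [3, 6, 7]. Known per-qubit noise can be divided out, at a cost exponential in the weight of the terms [2, 5].

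For unknown SPAM and single-qubit control, Flammia, Sinha and Tong [8] classified the gauge-invariant components of bounded-degree local Lindbladians and learned the universally invariant ones at the standard quantum limit. Xu, Liu and Chen [9] characterized the learnable products of transfer matrix entries. O'Donnell and Sharma [10] gave evidence that per-qubit noise forces $\exp(\Omega(n^{1/3}))$ samples for Pauli channels without a sparsity promise. To our knowledge, no lower bound beyond $\epsilon^{-2}$ was known for sparse Lindbladians with calibrated SPAM and fast control.

This leaves two questions. Can control remove the exponential cost of per-qubit noise? If it can, does the standard quantum limit survive?

In this paper, we answer both for Hamiltonian coefficients. For *unmasked* terms, which include all those targeted by the Hamiltonian routine of [1], the exponential cost can be removed. The exponent 8 then drops to 6, and no protocol with a noisy interface can lower it further in the worst case. For *masked* terms, single-qubit pulses cannot remove the exponential cost. Neither obstruction is a gauge freedom, because the learner knows the noise exactly. The lower bounds do not apply when the total SPAM error is a small constant or when entangling gates are noiseless.

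We use several existing ideas. A perfect computer behind a noisy interface is in the spirit of Cotler, Gong and Kannan [11]. Writing dephasing as a random rotation is the classical simulation method of noisy metrology [12], which by itself gives $\epsilon^{-2}$. Our algorithm uses reshaping [13], random isolation of one term [14] and Pauli character projection [9]. Its sign test rests on the identity $XX\cdot YY\cdot ZZ=-I$, familiar from the Mermin–Peres square [15]. The main new ingredient is a method for deleting the first-order response from an arbitrarily long adaptive experiment.

Section 2 sets up the model. Section 3 proves the precision limits, Section 4 attains them, and Section 5 treats masked terms. Longer proofs are in the appendices.

## 1.1 Notation and Conventions

Hermitian Pauli strings $P_a$ are labeled by $a\in\mathbb F_2^{2n}$, with $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$. The weight of a string is its number of non-identity factors. We write $\mathcal I$ for the identity channel, $\|\cdot\|_\diamond$ for the diamond norm, and
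$$\mathcal E_{Q',Q}=2^{-n}\operatorname{Tr}(Q'\mathcal E[Q])$$
for a Pauli transfer matrix entry. The single-qubit depolarizing channel is $D_p[\rho]=(1-p)\rho+p\operatorname{Tr}(\rho)I/2$, and $\mathcal D_p=D_p^{\otimes n}$. Tildes hide polylogarithmic factors.

# 2. Lindbladians and Noisy Experiments

## 2.1 Masked and Unmasked Terms

We write a Lindbladian as
$$\mathcal L[\rho]=-i\sum_{k\ne0}h_k[P_k,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big)=\sum_{a,b}\chi_{ab}P_a\rho P_b,$$
where $\gamma\succeq0$ and $h_k=-\operatorname{Im}\chi_{k0}$. As in [1], $\mathcal L$ is *$M$-sparse* if $\chi$ has at most $M$ nonzero rows. It is *normalized* if all $|h_k|,|\gamma_{ab}|\le1$. It has *strength* at most $\Gamma$ if all $|h_k|\le\Gamma$ and $\sum_a\gamma_{aa}\le\Gamma$.

**Definition 2.1 (Masking).** A label $k\neq0$ is *masked* if $\gamma_{ab}\ne0$ for some $a,b$ with $a\oplus b=k$. It is *active* if it is masked or $h_k\ne0$.

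For a Pauli dissipator, $\gamma$ is diagonal and no label is masked. A normalized $M$-sparse Lindbladian has strength at most $M$ and at most $M^2$ active labels.

## 2.2 Per-Qubit SPAM Error

**Definition 2.2 ($p$-noisy protocol).** The learner has the system, initially maximally mixed, and any number of noiseless ancillas on which $\mathcal L$ does not act. It performs a bounded number of steps, each chosen from the earlier classical outcomes:

1. *Evolve:* apply $e^{t\mathcal L}$ for any $t>0$.
2. *Pulse:* apply a noiseless unitary to one system qubit.
3. *Access:* choose a set $J$ of system qubits and apply any instrument with finitely many outcomes to $J$ and the ancillas. Each qubit of $J$ undergoes $D_p$ just before and just after the instrument.

The evolution time $T$ is the largest sum of the times $t$ along a branch of outcomes. The protocol is *synchronous* if every access involves all system qubits.

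Synchronous protocols include the experiments of [1] with $\mathcal E_{\rm prep}=\mathcal E_{\rm meas}=\mathcal D_p$ and single-qubit control. The ideal states and measurements may be entangled, so noisy Bell sampling is covered. General protocols can also perform noisy entangling gates and error correction on chosen qubits during the evolution.

## 2.3 A Useful Property

Throughout, let
$$P=Z^{\otimes n},\qquad \mathcal K[\rho]=-i[P,\rho].$$
Both lower bounds start from the fact that two layers of noise hide a single application of $\mathcal K$.

**Lemma 2.1.** $\|\mathcal D_p\circ\mathcal K\circ\mathcal D_p\|_\diamond\le2(1-p)^n$.

*Proof.* Let $r=1-p$. The one-qubit map $\rho\mapsto D_p[Z\,D_p[\rho]]$ multiplies $|0\rangle\langle0|,|0\rangle\langle1|,|1\rangle\langle0|,|1\rangle\langle1|$ by $r,r^2,-r^2,-r$, respectively. It is therefore $r$ times a dephasing channel followed by left multiplication by $Z$. Taking tensor powers, $\rho\mapsto\mathcal D_p[P\,\mathcal D_p[\rho]]$ has diamond norm at most $r^n$. The same holds for right multiplication. ∎

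# 3. Precision Limits under Per-Qubit SPAM

We give the learner the noise rate, the dissipator and the location of the only Hamiltonian term.

**Problem 1.** How much evolution time does a $p$-noisy protocol need to learn the one remaining coefficient?

**Result 1 (Sixth-Power Limit).** For $0<p\le1/2$ and $pn\ge5\ln(1/\epsilon)$, there is a sparse Pauli dissipator under which detecting a weight-$n$ term of size $\epsilon$ takes time $\Omega(\epsilon^{-4})$, and finding its sign takes time $\Omega(\epsilon^{-6})$.

## 3.1 The Hard Family

Let $n\geq2$, and let $\mathcal R_j$ completely depolarize qubit $j$. For $|h|\le 1$, define
$$\mathcal L_h[\rho]=-ih[P,\rho]+(P\rho P-\rho)+\sum_{j=1}^n(\mathcal R_j[\rho]-\rho).\tag{1}$$
This Lindbladian is normalized and $(3n+2)$-sparse, and its dissipator is Pauli.

Lemma 2.1 suggests that the response linear in $h$ is negligible. The quadratic response does not see the sign, so the sign first appears at order $h^3$. Adding up signals of size $\epsilon^3$ would give only $T\gtrsim\epsilon^{-3}$. We must show that these signals accumulate in quadrature, even when the protocol has quantum memory and never restarts.

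## 3.2 Reduction to a Gaussian Problem

**Definition 3.1.** A measurable function $\psi:\mathbb R^N\to[0,1]$ is *$\eta$-blind* if, for every $i$ and every fixed value of the coordinates $z_j$ with $|j-i|\ge2$,
$$\big|\mathbb E[z_i\,\psi(z)]\big|\le\eta.$$
The expectation is over the remaining coordinates, which are independent standard Gaussians. We write $\Psi(h)$ for the mean of $\psi$ when all coordinates are independent $\mathcal N(h,1)$.

**Lemma 3.1 (Gaussian Representation).** Let $0<p\le1/2$. Consider a $p$-noisy protocol that accepts or rejects within evolution time $N\in\mathbb N$. There is a $2(1-p)^n$-blind function $\psi$ on $\mathbb R^N$ such that the protocol accepts $\mathcal L_h$ with probability $\Psi(h)$ for every $h$.

Here $z_i$ is the random rotation angle accumulated in the $i$th unit of time. An unrestricted function could read off the sign of $h=\pm\epsilon$ from $\sum_iz_i$ once $N\approx\epsilon^{-2}$. A blind function needs far more coordinates.

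**Lemma 3.2 (Blind Tests).** There is an absolute constant $C$ such that, for every $\eta$-blind $\psi$ and $0<\epsilon\le1$,
$$|\Psi(\epsilon)-\Psi(0)|\le C\big(\sqrt N\epsilon^2+N\epsilon\eta\big),\qquad|\Psi(\epsilon)-\Psi(-\epsilon)|\le C\big(\sqrt N\epsilon^3+N\epsilon\eta\big).$$

Both lemmas are proved in Appendix A. For the second, we switch the signal off on a random half of the coordinates and double it on the rest. This cuts time into short independent runs. Blindness then lets us delete the linear term from the likelihood of each run.

## 3.3 Full Lower Bound

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds for $0<p\le1/2$ and $0<\epsilon\le1$. Consider a $p$-noisy protocol that succeeds with probability at least $2/3$ on each of two hypotheses.

1. For $\mathcal L_0$ versus $\mathcal L_\epsilon$, its evolution time satisfies $T+1\ge c\min\{\epsilon^{-4},\ \epsilon^{-1}(1-p)^{-n}\}$.
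2. For $\mathcal L_{-\epsilon}$ versus $\mathcal L_\epsilon$, its evolution time satisfies $T+1\ge c\min\{\epsilon^{-6},\ \epsilon^{-1}(1-p)^{-n}\}$.

*Proof.* Apply Lemma 3.1 with $N=\lfloor T\rfloor+1$. The two acceptance probabilities differ by at least $1/3$, so one of the two terms in the relevant bound of Lemma 3.2 is at least $1/(6C)$. ∎

Result 1 follows because $(1-p)^{-n}\ge e^{pn}$. Larger $p$ is covered by the case $p=1/2$, since an instrument can add noise. Larger registers are covered by adding idle qubits, which are no more useful than ancillas.

For constant $p$, the hard instance has $M,n=\mathcal O(\log(1/\epsilon))$. Hence no $p$-noisy protocol learns all normalized sparse Lindbladians in time $\operatorname{poly}(M,n)\,\epsilon^{-\beta}$ with $\beta<6$, even with known support and a Pauli dissipator.

# 4. Learning the Unmasked Coefficients

We now attain these limits with much weaker resources. Each experiment starts in a fixed unknown state $\rho_0$. It ends with a fixed unknown channel $\mathcal E_{\rm meas}$ followed by a computational basis measurement. We adapt the local visibility assumption of [8].

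**Definition 4.1 (Visibility).** The SPAM noise has *visibility* $v>0$ if $\operatorname{Tr}(Z_j\rho_0)\ge v$ for all $j$, and $(\mathcal E_{\rm meas})_{Q,Q}\ge v$ for all $Z$-strings $Q$ of weight one or two.

Depolarizing noise has $v=(1-p)^2$. The model of [1] with total error $\varepsilon_{\rm SPAM}<1$ has $v=1-\varepsilon_{\rm SPAM}$. Positivity of $v$ excludes the sign gauge identified in [9].

**Problem 2.** Given only bounds on the sparsity, strength and visibility, can the unmasked coefficients be learned efficiently at arbitrary weight?

**Result 2 (Matching Algorithm).** For a normalized $M$-sparse Lindbladian and constant visibility, single-qubit Clifford gates suffice to learn every unmasked $h_k$ to accuracy $\epsilon$ in time
$$T=\widetilde{\mathcal O}\left(\frac{M^7}{\epsilon^6}+\frac{M^5n}{\epsilon^4}\right),$$
with polynomial classical processing.

Until Theorem 4.1, we rescale time so that $\Gamma=1$. We assume $\epsilon\le1$ and at most $m\geq1$ active labels.

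## 4.1 Elementary Experiments

**Lemma 4.1.** Let $Q$ have weight one and $Q'$ have weight one or two. One use of a channel $\mathcal E$, together with single-qubit Cliffords, yields a $\pm1$ variable with mean $\alpha\,\mathcal E_{Q',Q}$. The factor $\alpha\in[v^2,1]$ does not depend on $\mathcal E$.

*Proof.* Applying a uniformly random Pauli $P_g$ and weighting the result by $(-1)^{\langle g,a\rangle}$ projects, on average, onto the $P_a$ component. Project $\rho_0$ onto $Z_j$, where $j$ is the site of $Q$, and rotate $Z_j$ to $Q$. Apply $\mathcal E$, rotate $Q'$ to a $Z$-string $Q''$, project onto $Q''$, and measure its parity. The weighted outcome has the stated mean, with $\alpha=\operatorname{Tr}(Z_j\rho_0)(\mathcal E_{\rm meas})_{Q'',Q''}$. ∎

For a subspace $G\subseteq\mathbb F_2^{2n}$, let $\mathcal L_G[\rho]=\mathbb E_{g\in G}P_g\mathcal L[P_g\rho P_g]P_g$. This keeps $h_k$ exactly when $k\in G^\perp$, and $\gamma_{ab}$ exactly when $a\oplus b\in G^\perp$. Fast random Pauli pulses implement $e^{t\mathcal L_G}$ in evolution time $t$, with an error controlled in Appendix B. If $k$ is unmasked and is in $G^\perp$, and $G^\perp$ contains no other active label, then $\mathcal L_G$ equals
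$$\mathcal L^{(k)}[\rho]=-ih_k[P_k,\rho]+\sum_a\gamma_{aa}(P_a\rho P_a-\rho).$$
For unmasked $k$, this always holds with $G=k^\perp$.

**Lemma 4.2.** A Pauli $Q$ commuting with $P_k$ is an eigenoperator of $\mathcal L^{(k)}$. Otherwise, let $Q^\sharp=-iP_kQ$. The span of $Q$ and $Q^\sharp$ is invariant, and
$$(e^{t\mathcal L^{(k)}})_{Q^\sharp,Q}=-(e^{t\mathcal L^{(k)}})_{Q,Q^\sharp}=2h_kt\,\varphi(t).$$
Here $\varphi(0)=1$. On $[0,1/8]$, we have $\varphi\ge1/2$, and $\varphi,\varphi',\varphi''$ are bounded by absolute constants.

*Proof.* The dissipator is diagonal on Paulis, with eigenvalues in $[-2,0]$. In the anticommuting case, the generator on $(Q,Q^\sharp)$ is
$$\begin{pmatrix}-\lambda&-2h_k\\2h_k&-\lambda'\end{pmatrix},\qquad\lambda,\lambda'\in[0,2].$$
Exponentiating gives $\varphi(t)=e^{-(\lambda+\lambda')t/2}\sin(\omega t)/(\omega t)$, where $\omega^2=4h_k^2-(\lambda-\lambda')^2/4\in[-1,4]$. The bounds follow. ∎

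## 4.2 Learning the Support

For a weight-one Pauli $Q$, let $\mathcal Q[\rho]=Q\rho Q$, and define the echo
$$e_Q(t)=\tfrac12\big(e^{t\mathcal L_G}\circ\mathcal Q\circ e^{t\mathcal L_G}-e^{2t\mathcal L_G}\big)_{Q,Q}.$$
The pulse $\mathcal Q$ fixes $Q$ and negates $Q^\sharp$. When $\mathcal L_G=\mathcal L^{(k)}$, Lemma 4.2 therefore gives
$$e_Q(t)=\begin{cases}4h_k^2t^2\varphi(t)^2&\text{if }QP_k=-P_kQ,\\0&\text{otherwise.}\end{cases}\tag{2}$$

The *echo test* estimates $\alpha e_Q(1/8)$ to accuracy $v^2\epsilon^2/200$ and fires if the estimate exceeds $v^2\epsilon^2/128$. It does not fire if the echo vanishes. It fires if $Q$ anticommutes with $P_k$ and $|h_k|\ge\epsilon$, since then $\alpha e_Q(1/8)\ge v^2\epsilon^2/64$. Testing all $2n$ operators $X_j,Z_j$ thus reveals the label of an isolated term with $|h_k|\geq\epsilon$.

## 4.3 Learning the Magnitudes

Fix an unmasked label $k$. Take $G=k^\perp$ and a weight-one $Q$ anticommuting with $P_k$. Equation (2) lets us estimate $h_k^2$ by extrapolating $e_Q(t)/(4t^2)$ to $t=0$. Appendix B proves the following.

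**Lemma 4.3.** In time $\mathcal O(v^{-4}\epsilon^{-6}\log(2/\delta))$, with probability at least $1-\delta$, we either correctly declare $|h_k|<\epsilon$, or correctly declare $|h_k|\ge\epsilon/2$ and estimate $|h_k|$ within $\epsilon/4$.

## 4.4 Learning the Signs

The sign requires an odd number of commutators that lead from one low-weight Pauli to another. Three suffice.

**Lemma 4.4.** If $k$ is unmasked and $|h_k|\ge\epsilon/2$, the sign of $h_k$ can be found with probability at least $1-\delta$ in time $\mathcal O(v^{-4}\epsilon^{-6}\log(2/\delta))$.

*Proof.* Number the sites of $P_k$ as $1,\dots,w$. Conjugating $\mathcal L^{(k)}$ by single-qubit Cliffords replaces $P_k$ with any string on the same sites. The coefficient stays $h_k$, and the dissipator stays Pauli with the same total rate. Choose $s\in\{1,2\}$ with $w-s$ even, and set
$$A_1=X^{\otimes w},\qquad A_2=X^{\otimes s}\otimes Y^{\otimes(w-s)},\qquad A_3=X^{\otimes s}\otimes Z^{\otimes(w-s)}.\tag{3}$$
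These strings commute with one another, each anticommutes with $Z_1$, and their product is $\pm X^{\otimes s}$. Hence $Q'=(-i)^3A_3A_2A_1Z_1$ is a Pauli of weight $s$ with a known sign.

Suppose $w>s$. Evolve for time $1/8$ with each of $A_1,A_2,A_3$ in turn. By Lemma 4.2, each segment either keeps the current Pauli or multiplies it by $-iA_j$. The eight resulting strings are distinct, so only the path that multiplies three times leads from $Z_1$ to $Q'$. Its amplitude is a product of three factors $h_k\varphi_j(1/8)/4$. It has the sign of $h_k$ and magnitude at least $(\epsilon/16)^3$.

If $w=s$, use only the first segment, with $Q'=-iA_1Z_1$. In both cases, Lemma 4.1 and Hoeffding's inequality give the claim. ∎

## 4.5 Full Learning Algorithm

**Algorithm 1: Learning Unmasked Hamiltonian Coefficients**

1. Repeat $K=\lceil8m\ln(3m/\delta)\rceil$ times. Let $G$ be spanned by $d=\lceil\log_2(2m)\rceil$ independent uniform labels. Run the echo test on every $X_j$ and $Z_j$. Record the label that anticommutes with exactly those operators whose tests fired.
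2. For each nonzero recorded label $k$, run the echo test with $G=k^\perp$ and one weight-one $Q$ anticommuting with $P_k$. Keep $k$ if the test fires.
3. For each kept label, apply Lemma 4.3. If it returns a magnitude, attach the sign from Lemma 4.4 to obtain $\hat h_k$.
4. Set all other $\hat h_k$ to zero.

**Theorem 4.1.** Suppose $\mathcal L$ has strength at most $\Gamma$ and at most $m$ active labels, the visibility is at least $v$, and these bounds are known. For $0<\epsilon\le\Gamma$, with probability at least $1-\delta$, Algorithm 1 achieves $|\hat h_k-h_k|\le\epsilon$ for every unmasked $k$ in time
$$T=\widetilde{\mathcal O}\left(\frac m{v^4}\Big(\frac{\Gamma^5}{\epsilon^6}+\frac{n\Gamma^3}{\epsilon^4}\Big)\right).$$
Steps 1 and 2 cost only the second term. They keep every unmasked label with $|h_k|\ge\epsilon$ and no unmasked label with $h_k=0$. The gate count and classical time are polynomial in $n,m,\Gamma/\epsilon,1/v$ and $\log(1/\delta)$.

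*Proof.* Take $\Gamma=1$. A fixed active label lies in $G^\perp$ with probability $2^{-d}\ge1/(4m)$. Distinct nonzero labels are linearly independent over $\mathbb F_2$, so these events are pairwise independent. Given that one label survives, another active label survives with probability at most $m2^{-d}\le1/2$. Each trial therefore isolates a given active label with probability at least $1/(8m)$. Except with probability $\delta/3$, every active label is isolated in some trial.

There are $\mathcal O(Kn)$ echo tests, each using $\widetilde{\mathcal O}(v^{-4}\epsilon^{-4})$ experiments of duration $1/4$. Lemmas 4.3 and 4.4 are each used at most $K$ times. Divide the remaining failure probability among these estimates. When all succeed, Section 4.2 gives the claim about the kept labels, and the two lemmas give the accuracy. Restoring units replaces $\epsilon$ by $\epsilon/\Gamma$ and divides times by $\Gamma$. ∎

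Result 2 is the case $m=M^2$, $\Gamma=M$. The algorithm makes no promise about masked labels and does not identify them.

It is shown in [8] that $h_k$ is invariant under positive gauges when no two Paulis of the dissipator multiply to $P_k$, and learning such coefficients in general is left open there. These labels are unmasked, so Theorem 4.1 learns them.

For a single term, the dependence on the strength is also optimal.

**Corollary 4.1.** Fix $p\in(0,1)$, and let $\epsilon/\Gamma$ be sufficiently small. Consider Lindbladians of strength at most $\Gamma$, on any number of qubits, with a Pauli dissipator and one Hamiltonian term of known label. The optimal worst-case time of a $p$-noisy protocol is $\widetilde\Theta(\Gamma^3/\epsilon^4)$ for deciding between $h=0$ and $|h|\ge\epsilon$. It is $\widetilde\Theta(\Gamma^5/\epsilon^6)$ for estimating $h$ within $\epsilon$.

*Proof.* For the upper bounds, skip Step 1. For the lower bounds, we may assume $p\le1/2$. Take $n=\lceil5p^{-1}\ln(\Gamma/\epsilon)\rceil$ and $\mu=\Gamma/(1+3n/4)$. The generator $\mu\mathcal L_{h/\mu}$ has strength at most $\Gamma$. Apply Theorem 3.1 with accuracy $2\epsilon/\mu$, and divide the time by $\mu$. ∎

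The case $\Gamma=1$ also meets the stricter normalization $|\chi_{ab}|\le1$ of [1].

# 5. Masked Coefficients

**Problem 3.** Can Theorem 4.1 be extended to masked terms if the SPAM noise is known exactly?

**Result 3 (Exponential Hardness).** It cannot be extended by any synchronous $p$-noisy protocol with constant $p$, even at sparsity 8 and constant accuracy.

Add a flag qubit, numbered 0, to $n$ data qubits. Let $U=e^{-i\pi P/4}$ and $\sigma=\operatorname{Tr}_0\rho$. Define the channels
$$\Phi^\pm[\rho]=\tfrac12|0\rangle\langle0|\otimes U^{\pm1}\sigma U^{\mp1}+\tfrac12|1\rangle\langle1|\otimes U^{\mp1}\sigma U^{\pm1},$$
and the Lindbladians $\mathcal L^\pm=\Phi^\pm-\mathcal I$. Each jump rotates the data in a random direction and overwrites the flag with a record of that direction. The two generators use opposite conventions for the record. With $\Pi[\sigma]=(\sigma+P\sigma P)/2$, we have
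$$\Phi^\pm[\rho]=\tfrac I2\otimes\Pi[\sigma]\pm\tfrac Z4\otimes\mathcal K[\sigma].\tag{4}$$

**Theorem 5.1.** The Lindbladians $\mathcal L^\pm$ are normalized and 8-sparse, and their Hamiltonian coefficients on $Z\otimes P$ are $\pm1/8$. For $0<p<1$, a synchronous $p$-noisy protocol that distinguishes them with probability at least $2/3$ makes at least $\frac13(1-p)^{-n}$ accesses, whatever its evolution time.

*Proof.* The Kraus operators lie in the span of $\{I,X,Y,Z\}\otimes\{I,P\}$, which gives the sparsity. The Chi matrix of a channel is positive semidefinite with unit trace, which gives the normalization. Substitute $I\otimes\sigma=\frac12\sum_VV\rho V$ into (4), where $V$ ranges over the four Paulis on the flag. The coefficient of $(Z\otimes P)\rho$ is $\mp i/8$, as claimed.

Consider the evolution and pulses between two consecutive accesses. Since $e^{t\mathcal L^\pm}=e^{-t}\sum_jt^j(\Phi^\pm)^j/j!$, we may condition on the number of jumps in each interval. These numbers have the same law for both signs. Without jumps, the two channels coincide.

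Otherwise, note that $\operatorname{Tr}_0\circ\,\Phi^\pm=\Pi\circ\operatorname{Tr}_0$, and that pulses never couple the flag to the data. The data entering the last jump is thus $\mathcal V[\operatorname{Tr}_0\rho]$, where $\mathcal V$ is a mixture of product unitaries that does not depend on the sign. Up to the final pulses, the difference of the two channels is
$$\rho\mapsto\tfrac Z2\otimes\mathcal K\big[\mathcal V[\operatorname{Tr}_0\rho]\big].$$
Depolarizing noise commutes with product unitaries, so the noise of the two accesses can be moved next to $\mathcal K$. By Lemma 2.1, the noisy rounds differ by at most $2(1-p)^n$ in diamond norm. This also covers the round before the first access, since the maximally mixed state is fixed by the noise.

Now change the sign one round at a time. Each change moves the acceptance probability by at most $(1-p)^n$, and the total change must be at least $1/3$. ∎

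The restriction to synchronous protocols is necessary. Reading the flag alone, before it is overwritten, removes the difficulty.

**Proposition 5.1.** A $p$-noisy protocol that accesses only the flag between preparation and readout distinguishes $\mathcal L^\pm$ with $\mathcal O((1-p)^{-12})$ experiments of duration 3.

*Proof.* Randomize the flag, evolve for unit time, measure the flag in the $Z$ basis, and weight the result by the outcome. By (4) and $\mathcal K\circ\Pi=0$, the average map on the data is $\pm\frac{1-p}{2e}\mathcal K$. Do this three times, with $P$ conjugated to the strings in (3). This sends $Z_1$ to $\pm e^{-3}(1-p)^3Q'$. The procedure of Lemma 4.1 loses at most a further factor $(1-p)^3$, and Hoeffding's inequality finishes the proof. ∎

# 6. Conclusions and Outlook

The Hamiltonian bottleneck of [1] can be reduced from $\epsilon^{-8}$ to $\epsilon^{-6}$ with polynomial classical processing, while tolerating constant noise on every qubit. At that noise level the exponent 6 is optimal for $p$-noisy protocols. The cost lies in the sign, since detection has exponent 4. For masked terms, synchronous protocols can need exponentially many experiments even when the noise is fully calibrated.

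These are worst-case statements over the weight. At fixed $n$ with known noise, the standard quantum limit returns as $\epsilon\to0$ [4]. Theorem 3.1 shows that its prefactor must grow exponentially in $pn$.

Three questions remain open. We have not determined the exact crossover for $1\ll pn\ll\log(1/\epsilon)$, or the optimal dependence on the number of terms. Proposition 5.1 also suggests that noisy mid-circuit measurements might allow every coefficient of a sparse Lindbladian to be learned in time $\operatorname{poly}(M,n)/\epsilon^6$ under known noise. We have not proved this.

# Appendix A. Lower Bound Analysis

## A.1 Proof of Lemma 3.1

Measure time by accumulated evolution time, so that the protocol acts during $[0,N]$. Extend every branch by idle evolution to cover $[-1,N+1]$. Call $[i-1,i]$ window $i$.

**Representation.** Let $W$ be a Brownian motion with drift $h$ and unit variance rate. Give each qubit an independent Poisson clock of rate 1. Replace the evolution by the following random process. When clock $j$ rings, apply $\mathcal R_j$. Over an interval $[s,s']$ containing no ring or protocol operation, apply the unitary channel $\exp((W_{s'}-W_s)\mathcal K)$.

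With $t=s'-s$, the average of this unitary channel is $\exp(t(h\mathcal K+\mathcal K^2/2))$, and $\frac12\mathcal K^2[\rho]=P\rho P-\rho$. Averaging over the clocks as well gives the Dyson series of the evolution under (1). On a fixed branch, the evolution intervals are deterministic and disjoint, so their averages factor. The process therefore reproduces the probability of every branch.

Each realization is a valid quantum experiment, with acceptance probability in $[0,1]$. Windows $0$ and $N+1$ do not affect this probability, because the initial state is stationary and the output is fixed by time $N$.

Let $z_i=W_i-W_{i-1}$, and let $\psi(z)$ be the acceptance probability given $z_1,\dots,z_N$. Given these increments, the paths within the windows are independent Brownian bridges whose laws do not involve $h$. So $\psi$ does not depend on $h$. The $z_i$ are independent $\mathcal N(h,1)$, so the protocol accepts with probability $\Psi(h)$.

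**Blindness.** Fix $i$ and the values $z_j$ for $|j-i|\ge2$. Draw $z_i$ from $\mathcal N(\theta,1)$ and its neighbors from $\mathcal N(0,1)$. This runs the protocol with generator $\mathcal L_\theta$ in window $i$ and $\mathcal L_0$ in windows $i\pm1$.

The derivative of the acceptance probability at $\theta=0$ is $\mathbb E[z_i\psi]$. By Duhamel's formula,
$$\mathbb E[z_i\psi]=\int_{i-1}^i\sum_x\operatorname{Tr}\big(E_x(s)\,\mathcal K[\sigma_x(s)]\big)\,ds.\tag{5}$$
Here $x$ is the history of outcomes before time $s$, and $\sigma_x\succeq0$ is the corresponding unnormalized state of system and ancillas. The effect $0\preceq E_x\preceq I$ describes eventual acceptance. All of these are evaluated at $\theta=0$, and $\sum_x\operatorname{Tr}\sigma_x=1$. We ignore the finitely many $s$ at which some branch performs a pulse or an access.

The generator is $\mathcal L_0$ throughout $[s-1,s+1]$. The channel $e^{t\mathcal L_0}$ is $\mathcal D_{1-e^{-t}}$ composed with a mixture of product unitaries. A depolarizing channel on qubit $j$ therefore commutes with this evolution, with every pulse, and with every access not involving $j$.

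Fix a branch and a qubit $j$.

- If $j$ is accessed during $(s-1,s)$, move the channel $D_p$ that ends its last such access forward to time $s$.
- Otherwise, move forward all the depolarization that $j$ accumulates during $(s-1,s)$. This is $D_{1-1/e}$, which is $D_p$ composed with another depolarizing channel because $p\le1/2$.

Doing this for every qubit leaves a composition of completely positive maps followed by $\mathcal D_p$. Hence $\sigma_x=\mathcal D_p[\sigma_x']$, where $\sigma_x'\succeq0$ has the same trace as $\sigma_x$.

Apply the same argument backward on each continuation of $x$, using the first access to $j$ in $(s,s+1)$ if there is one. Sum separately over accepting and rejecting continuations. Since $\mathcal D_p$ is self-adjoint, we obtain
$$E_x=\mathcal D_p[E_x'],\qquad I-E_x=\mathcal D_p[E_x''],\qquad E_x',E_x''\succeq0.$$
The map $\mathcal D_p$ is unital and invertible, so $E_x'+E_x''=I$, and thus $\|E_x'\|_\infty\le1$.

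The integrand in (5) now equals $\sum_x\operatorname{Tr}\big(E_x'\,(\mathcal D_p\circ\mathcal K\circ\mathcal D_p)[\sigma_x']\big)$. By Lemma 2.1, its magnitude is at most $2(1-p)^n$. ∎

## A.2 Proof of Lemma 3.2

By enlarging $C$, we may assume that $\epsilon$ is below a small absolute constant and that $N\epsilon^6\le1$. An additive error $\mathcal O(N\epsilon^6)$ is then harmless, since $N\epsilon^6\le\sqrt N\epsilon^3$.

**Step 1: Truncation.** Let $R=\epsilon^{-1/4}$, and let $\nu$ be the standard Gaussian conditioned on $[-R,R]$. Conditioning $\mathcal N(\pm\epsilon,1)$ on this interval gives the $\nu$-density
$$\ell_\pm(z)=e^{\pm\epsilon z}/\zeta,\qquad\zeta=\mathbb E_\nu\cosh(\epsilon z)\in[1,1+\epsilon^2].$$
The upper bound holds because conditioning lowers the mean of every increasing function of $|z|$.

The discarded tails are smaller than any fixed power of $\epsilon$. Conditioning all coordinates therefore changes $\Psi(0)$ and $\Psi(\pm\epsilon)$ by at most $N\epsilon^6$.

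Blindness also survives. Let $\Omega$ be the event that the at most three averaged coordinates lie in $[-R,R]$. By Cauchy–Schwarz,
$$|\mathbb E_\nu[z_i\psi]|\le\frac{\eta+\Pr(\Omega^c)^{1/2}}{\Pr(\Omega)}\le2\eta+\epsilon^5=:\eta'.$$

**Step 2: Random cuts.** Since $\epsilon R$ is small, $2\ell_\pm-1$ is a probability density. Writing $\ell_\pm=\frac12+\frac12(2\ell_\pm-1)$ gives
$$\prod_{i=1}^N\ell_\pm(z_i)=\mathbb E_S\prod_{i\in S}\big(2\ell_\pm(z_i)-1\big),$$
where $S$ is a uniformly random subset of $\{1,\dots,N\}$. Split $S$ into its maximal intervals, called *runs*. Some run is longer than $R$ with probability at most $N2^{-R}\le N\epsilon^6$. Fix an $S$ with no such run.

For a run $B$, define
$$g_B(\theta)=\prod_{i\in B}\big(2e^{\theta z_i}/\zeta-1\big),\qquad f_B^\pm=g_B(\pm\epsilon)\mp\epsilon\,g_B'(0),\qquad y_B=2\epsilon\sum_{i\in B}|z_i|,$$
with $\zeta$ held fixed as $\theta$ varies. The density associated with $S$ is $\prod_Bg_B(\pm\epsilon)$. We have $y_B\le2\sqrt\epsilon$, and
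$$g_B'(0)=\kappa_B\sum_{i\in B}z_i,\qquad\kappa_B=(2/\zeta)(2/\zeta-1)^{|B|-1}\in[0,2].$$

The Taylor coefficients of the $i$th factor of $g_B$ are bounded in magnitude by those of $e^{2|z_i|\theta}$. The term of degree $j$ in $g_B(\pm\epsilon)$ therefore has magnitude at most $y_B^j/j!$. Also, $1-2|B|\epsilon^2\le g_B(0)\le1$. The linear term is absent from $f_B^\pm$, and the even terms cancel in $f_B^+-f_B^-$. Hence
$$|f_B^\pm-1|\le2|B|\epsilon^2+y_B^2\le\tfrac12,\qquad|f_B^+-f_B^-|\le y_B^3.\tag{6}$$
Since $\nu$ is symmetric, $\mathbb E_\nu f_B^\pm=\mathbb E_\nu g_B(\pm\epsilon)=1$. Thus $f_B^\pm$ are probability densities.

**Step 3: Deleting the linear terms.** Replace $g_B(\pm\epsilon)$ by $f_B^\pm$, one run at a time. One replacement changes the mean of $\psi$ by at most
$$\epsilon\kappa_B\sum_{i\in B}\big|\mathbb E_\nu[z_i\,\psi\,F]\big|,$$
where $F$ is the product of the current densities on the other runs.

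For $i\in B$, each neighbor of $i$ lies in $B$ or outside $S$. So $F$ is a probability density that does not involve $z_{i-1}$, $z_i$ or $z_{i+1}$. By blindness, each expectation has magnitude at most $\eta'$. All the replacements together change the mean by at most $2N\epsilon\eta'=4N\epsilon\eta+2N\epsilon^6$.

**Step 4: Adding in quadrature.** Let $H^2(f,g)=\mathbb E_\nu(\sqrt f-\sqrt g)^2$. Total variation distance is at most $H$, and $H^2$ is subadditive over product distributions. If $f,g\ge1/2$, then $H^2(f,g)\le\frac12\mathbb E_\nu(f-g)^2$.

For $j=4,6$, Minkowski's inequality gives $\mathbb E_\nu y_B^j=\mathcal O(|B|^j\epsilon^j)$. Equation (6) then implies
$$H^2\Big(\prod_Bf_B^+,\,1\Big)=\mathcal O\Big(\epsilon^4\sum_B|B|^4\Big),\qquad H^2\Big(\prod_Bf_B^+,\,\prod_Bf_B^-\Big)=\mathcal O\Big(\epsilon^6\sum_B|B|^6\Big).$$

A run of length $b$ starts at a given position with probability at most $2^{-b}$. Therefore
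$$\mathbb E_S\sum_B|B|^6\le N\sum_{b\ge1}b^62^{-b}=\mathcal O(N).$$
By Jensen's inequality, the two total variation distances average to $\mathcal O(\sqrt N\epsilon^2)$ and $\mathcal O(\sqrt N\epsilon^3)$, respectively. Adding the errors from Steps 1–3 proves both bounds. ∎

# Appendix B. Learning Error Analysis

## B.1 Twirled Evolution

Take $\Gamma=1$. Positivity gives $|\gamma_{ab}|\le(\gamma_{aa}+\gamma_{bb})/2$, so $\sum_{a\oplus b=k}|\gamma_{ab}|\le1$ for every $k$. Consequently,
$$\|\mathcal L\|_\diamond\le2m+2(m+1)\le6m,$$
and the same bound holds for $\mathcal L_G$.

Split a time $t\le1$ into $r$ equal steps, and conjugate each step by an independent uniform Pauli from $G$. The averaged step and $e^{t\mathcal L_G/r}$ agree to first order. Each has a Taylor remainder of diamond norm at most $(6mt/r)^2/2$. Telescoping bounds the total error by $36m^2/r$.

Every mean in Section 4 is needed to an accuracy no finer than a constant times $v^2\epsilon^3$. Taking $r=\mathcal O(m^2/(v^2\epsilon^3))$ makes the bias less than half of this accuracy and does not change the evolution time.

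## B.2 Proof of Lemma 4.3

Write $h=h_k$ and $F(t)=e_Q(t)/(4t^2)=h^2\varphi(t)^2$. By Lemma 4.2 and Taylor's theorem,
$$2F(t)-F(2t)=h^2\big(1+\mathcal O(t^2)\big)\qquad\text{for }t\le1/16.$$
Choose $t=c_1\sqrt\epsilon$, with $c_1$ small enough that the error is at most $\epsilon h^2/16$.

Use Lemma 4.1 to estimate $\alpha e_Q(t)$, $\alpha e_Q(2t)$ and $\alpha$, the last with no evolution. Estimate each within $c_2v^2\epsilon^3$, where $c_2\le1/2$. This takes $\mathcal O(v^{-4}\epsilon^{-6}\log(2/\delta))$ experiments, each of duration at most $1/4$. Since $\alpha\ge v^2$ and $|e_Q|\le1$, the ratios estimate $e_Q(t)$ and $e_Q(2t)$ within $4c_2\epsilon^3$. Choosing $c_2$ small compared with $c_1^2$, we obtain a number $x$ with
$$|x-h^2|\le(\epsilon h^2+\epsilon^2)/16.$$

Let $u=\sqrt{\max(x,0)}$. If $|h|\ge\epsilon/2$, then
$$\big|u-|h|\big|\le|x-h^2|/|h|\le3\epsilon/16.$$
If $|h|<\epsilon/2$, then $u^2\le21\epsilon^2/64$, so $u<3\epsilon/4$.

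We declare $|h|<\epsilon$ when $u<3\epsilon/4$. Otherwise we declare $|h|\ge\epsilon/2$ and return $u$. The two bounds above show that either declaration is correct, and that a returned value is within $\epsilon/4$ of $|h|$. ∎
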